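\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator*{\ext}{ext}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\title[Effective order of variational integrators]{Variational integrators with $s$ stages and effective order $2s+2$ for mechanical systems with constant mass matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

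\begin{document}

\begin{abstract}
The effective order of an integrator is the order it reaches after a near-identity change of variables. We determine it for Galerkin variational integrators on the class of mechanical systems with constant mass matrix and arbitrary smooth potential. We allow polynomials of any degree $m$ and any quadrature rule with positive weights, at least $m$ nodes and order at least $m$. The effective order equals the phase order on the harmonic oscillator, which we compute, and its largest value is $2m+2$. In particular, for each $s\ge2$ exactly two sets of nodes with positive weights give the $s$-stage symplectic partitioned Runge--Kutta method of collocation type the effective order $2s+2$, two more than the Gauss nodes. They are the points where the orthonormal Legendre polynomials of degrees $s$ and $s-1$ are equal, or opposite. For a class of optimal control problems without control constraints or velocity dependent forces, we show that near a nondegenerate extremal the gain carries over to the cost and, after one correction of the boundary data, to states, costates and controls.
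\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A Galerkin variational integrator is obtained by restricting the action of a mechanical system to polynomials and replacing the integral by a quadrature rule \cite{MW01}. Campos, Ober-Bl\"obaum and Tr\'elat \cite{COT15} attach two such integrators to every set of $s$ nodes: the symplectic partitioned Runge--Kutta method (spRK), with polynomials of degree $s$, and the symplectic Galerkin method (sG), with polynomials of degree $s-1$. Their Table~1 compares both on the classical sets of nodes. The best entry for spRK is the order $2s$ of the Gauss nodes, while sG shows the order $2s-2$ in every row. The freedom to choose the nodes thus seems to be of little use.

However, the classical order compares the numerical and the exact flow in the same coordinates. If an integrator is conjugate to a method of higher order, the higher order is obtained by changing variables once at the start and changing back when output is needed. This is Butcher's \emph{effective order} \cite{Bu69}, and the technique is known as \emph{processing} \cite{BCR99,LSS96}. We therefore ask: which nodes are best for spRK and sG up to a change of variables, and what order do they give?

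The classical order of Galerkin variational integrators has been studied in \cite{HL15,OS15,OV21}. For polynomials of degree $m$ and an accurate enough quadrature, Ober-Bl\"obaum and Vermeeren \cite{OV21} prove the order $2m$. The order of a variational integrator can be raised by adding derivative terms to the Lagrangian \cite{DM17}; here the Lagrangian is left unchanged. Two earlier results are closest to ours. In the one-parameter family of symplectic methods of Skeel, Zhang and Schlick \cite{SZS97}, the member that corresponds to the Cowell--Numerov formula has effective order four. This is essentially our case $m=1$. For the linear wave equation, Ainsworth and Wajid \cite{AW10} show that a blend of the Gauss and Lobatto rules gives finite elements of degree $m$ the phase order $2m+2$, and they realize the blend by a rule with $m+1$ nodes. Related rules for splines, including nonsymmetric ones, are given in \cite{DC17}. To our knowledge, no such gain was known for nonlinear systems when $m\ge2$. A count of order conditions does not suggest one, since their number grows rapidly with $m$ while only one or two parameters are free.

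We work with Lagrangians that have a constant mass matrix and with quadrature rules that have positive weights. Our contribution is the following.
\begin{enumerate}
\item For every degree $m$ and every such rule with at least $m$ nodes and order at least $m$, we determine the effective order and construct a symplectic processor (Theorem~\ref{thm:main}). The conditions for gaining two orders collapse to one scalar equation, and no rule goes beyond $2m+2$.
\item For $s\ge2$, spRK reaches the effective order $2s+2$ precisely when the points $2c_i-1$ are the zeros of
\[
\sqrt{2s+1}\,P_s\pm\sqrt{2s-1}\,P_{s-1},
\]
where $P_k$ is the Legendre polynomial. The sG method reaches $2s$, and the only symmetric nodes that achieve this are those of Ainsworth and Wajid (Corollaries~\ref{cor:sprk} and~\ref{cor:sg}).
\item For optimal control problems whose state--adjoint system is again of this mechanical type, we recover the effective order near a nondegenerate extremal by corrections computed at the two end points (Theorem~\ref{thm:ocp}).
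\end{enumerate}

Section~\ref{sec:setting} introduces the systems and the integrators. The effective order is determined in Section~\ref{sec:order}, and the optimal nodes are derived in Section~\ref{sec:nodes}. Section~\ref{sec:ocp} treats optimal control, and Section~\ref{sec:concl} collects conclusions and open points.

\section{Mechanical systems and their discretization}\label{sec:setting}

\subsection{Lagrangian dynamics}
Let $M$ be a constant, symmetric and invertible $n\times n$ matrix. We write $\ip vw=v^TMw$ and $|v|^2=\ip vv$. We do not require $M$ to be definite, which will matter in Section~\ref{sec:ocp}. We consider the Lagrangians
\begin{equation}\label{eq:L}
L(q,\dot q)=\tfrac12|\dot q|^2-V(q),\qquad V\in C^\infty(\R^n).
\end{equation}
Points of phase space are denoted by $z=(q,p)$, the flow by $\varphi_t$ and the derivative along the flow by $D$. Thus $q^{(k)}=D^kq$ is a function of $z$. The Hamiltonian vector field of a function $G$ is $X_G=(\partial_pG,-\partial_qG)$.

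For quantities attached to a single step of size $h$, the symbol $O(h^k)$ stands for $h^k$ times a function that is smooth in all its arguments, for $z$ in any given bounded set and $h$ small. Such estimates may be differentiated with respect to $z$.

\subsection{Galerkin variational integrators}
Given nodes $0\le c_1<\dots<c_s\le1$ and weights $b_i$, we use the reference interval $[-\frac12,\frac12]$ with variable $\tau$, and set
\[
\tau_i=c_i-\tfrac12,\qquad \cQ[f]=\sum_{i=1}^sb_if(\tau_i),\qquad \cE[f]=\cQ[f]-\int_{-1/2}^{1/2}f\,\dif\tau .
\]
The order $\nu$ of the rule is the least $k$ with $\cE[\tau^k]\ne0$. Let $\cP^m$, $m\ge1$, be the space of polynomials of degree at most $m$. Its elements that vanish at $\pm\frac12$ are called \emph{bubbles}. The rule is \emph{admissible} for the degree $m$ if
\[
b_i>0\ \text{ for all } i,\qquad s\ge m,\qquad \nu\ge m .
\]
The discrete Lagrangian is
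\begin{equation}\label{eq:Ld}
L_d(q_0,q_1)=\ext_{Y}\ \cQ\Big[\frac1{2h}|Y'|^2-hV(Y)\Big],\qquad Y\in\cP^m,\quad Y(-\tfrac12)=q_0,\quad Y(\tfrac12)=q_1,
\end{equation}
and the integrator $\Psi_h\colon(q_0,p_0)\mapsto(q_1,p_1)$ is defined by $p_0=-D_1L_d$ and $p_1=D_2L_d$. With the interpolatory weights, $m=s$ gives spRK and $m=s-1$ gives sG \cite[Section~3.2]{COT15}. Both are admissible whenever the weights are positive.

To see that these objects are well defined, write $v=(q_1-q_0)/h$ and $Y=q_0+(\tau+\frac12)hv+h\eta$ with a bubble $\eta$. The expression in \eqref{eq:Ld} becomes $h\cQ[\frac12|v+\eta'|^2-V(Y)]$. Admissibility gives $\cQ[\eta']=0$, and $\cQ[\eta'^2]>0$ for scalar bubbles $\eta\ne0$. After division by $h$, the point $\eta=0$ is therefore a nondegenerate critical point at $h=0$, and ``ext'' refers to its continuation. Hence
\begin{equation}\label{eq:Lambda}
L_d=h\Lambda(q_0,v,h),\qquad \Lambda\text{ smooth},\qquad \Lambda(q,v,0)=L(q,v).
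\end{equation}
The integrator reads $p_0=\partial_v\Lambda-h\partial_q\Lambda$, $p_1=\partial_v\Lambda$, $q_1=q_0+hv$, so it is smooth in $(z,h)$ up to $h=0$. The exact discrete Lagrangian $L_d^E$, which is the action along the true motion and generates $\varphi_h$, also has the form \eqref{eq:Lambda}.

\subsection{Effective order}
A \emph{processor} is a smooth family of maps $\chi_h=\mathrm{id}+O(h)$ of phase space, not necessarily symplectic. The integrator has \emph{effective order at least $\rho$ on $L$} if
\begin{equation}\label{eq:eff}
\chi_h\circ\Psi_h\circ\chi_h^{-1}=\varphi_h+O(h^{\rho+1})
\end{equation}
for some processor. In that case $\chi_h\circ\Psi_h^k\circ\chi_h^{-1}$ approximates $\varphi_{kh}$ with error $O(h^\rho)$ along any compact piece of a trajectory. The \emph{effective order} of the integrator is the largest integer $\rho$ for which \eqref{eq:eff} can be achieved on every Lagrangian \eqref{eq:L}.

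\subsection{Legendre polynomials}
Let $\pi_k(\tau)=\sqrt{2k+1}\,P_k(2\tau)$ be the orthonormal Legendre polynomials on $[-\frac12,\frac12]$. As in the $W$-transformation \cite[Section~IV.5]{HW96}, put $\xi_0=0$ and $\xi_k=1/(2\sqrt{4k^2-1})$ for $k\ge1$. The leading coefficient of $\pi_k$ is $1/(k!\,\xi_1\cdots\xi_k)$, and
\begin{equation}\label{eq:leg}
\pi_k=(\xi_{k+1}\pi_{k+1}-\xi_k\pi_{k-1})',\qquad
\tau\pi_k=(k+1)\xi_{k+1}\pi_{k+1}+k\xi_k\pi_{k-1}.
\end{equation}
For $k\ge1$ the primitive in the first identity vanishes at $\pm\frac12$.

\section{Analysis of the effective order}\label{sec:order}

The result is expressed through the integers
\[
\ell=\min\{m,\ \nu-m+1\},\qquad r=\min\{\nu,\ 2\ell\},
\]
and the numbers
\[
\alpha=\cE[\pi_{m-1}\pi_m],\qquad \beta=\cE[\pi_m^2],\qquad \gamma=\cE[\pi_{m-1}^2],
\]
with the convention that $\alpha=0$ if $m=1$. Since $\nu\ge\ell+m-1\ge2\ell-1$, we have
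\begin{equation}\label{eq:r}
r\ge2\ell-1,\qquad\text{and}\qquad 2r\ge2\ell+2\quad\text{if }\nu\ge2 .
\end{equation}
We call an admissible rule \emph{tuned} if one of the following holds:
\begin{itemize}
\item[(T1)] $\nu\ge2m-1$ and $\alpha^2+\beta=1$;
\item[(T2)] $\nu=2m-2$ and $\gamma=2m(m-1)/(2m^2-2m+1)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Consider the integrator of degree $m$ with an admissible rule, applied to the Lagrangians \eqref{eq:L}. Its effective order is
\[
\rho=\begin{cases}2\ell+2&\text{if the rule is tuned},\\ 2\ell&\text{otherwise}.\end{cases}
\]
This order is reached on every Lagrangian \eqref{eq:L} with a symplectic processor, and no processor gives more on the harmonic oscillator. In particular $\rho\le2m+2$, with equality if and only if \textup{(T1)} holds.
\end{theorem}

We first show that the error in the action is, up to a small remainder, a boundary term plus a single further term with a universal coefficient $\kappa$. We then remove the boundary term by a processor. Finally, the harmonic oscillator tells us when $\kappa$ vanishes and provides the upper bound.

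\subsection{The error in the action}
Let $\Delta=L_d-L_d^E$.

\begin{proposition}\label{prop:action}
Let the rule be admissible with $\nu\ge2$. There are constants $\kappa$ and $g_{jk}$, depending only on $m$ and on the rule, such that the function
\begin{equation}\label{eq:G}
G_h=\sum_{\substack{1\le j\le k\\ r+1\le j+k\le2\ell+2}}g_{jk}\,h^{j+k-1}\ip{q^{(j)}}{q^{(k)}}=O(h^r)
\end{equation}
satisfies, along every motion $z(t)$ of every Lagrangian \eqref{eq:L},
\begin{equation}\label{eq:action}
\Delta\big(q(-\tfrac h2),q(\tfrac h2)\big)=G_h\big(z(\tfrac h2)\big)-G_h\big(z(-\tfrac h2)\big)+\kappa h^{2\ell+1}|q^{(\ell+1)}(0)|^2+O(h^{2\ell+3}).
\end{equation}
In particular, $\Delta=O(h^{r+1})$.
\end{proposition}

\begin{proof}
For a smooth scalar function $w$, let $Rw$ be the unique function that vanishes at $\pm\frac12$ and satisfies
\begin{equation}\label{eq:R}
w-Rw\in\cP^m,\qquad \cQ[(Rw)'\eta']=\cE[(w'\eta)']\quad\text{for all bubbles }\eta .
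\end{equation}
The operator $R$ is linear and bounded on $C^2$, and we let it act on vectors componentwise. It annihilates $\cP^\ell$, because $\ell\le m$ and, for $w\in\cP^\ell$, the degree of $(w'\eta)'$ is at most $\ell+m-2<\nu$.

Now let $w(\tau)=q(h\tau)$, so that $Mw''=-h^2\nabla V(w)$. Taylor's formula gives $Rw=O(h^{\ell+1})$. Let $Y$ be the extremal in \eqref{eq:Ld} with the end points of $w$, and put $e=w-Y$. For every function $\eta$ that vanishes at $\pm\frac12$,
\begin{equation}\label{eq:first}
\cQ\big[\ip{w'}{\eta'}-h^2\nabla V(w)\cdot\eta\big]=\cQ[\ip{w'}{\eta}']=\cE[\ip{w'}{\eta}'] .
\end{equation}
Subtracting the stationarity condition of $Y$, we obtain for all bubbles $\eta$
\[
\cQ[\ip{e'}{\eta'}]=\cE[\ip{w'}{\eta}']+h^2\cQ\big[(\nabla V(w)-\nabla V(Y))\cdot\eta\big].
\]
By comparison with \eqref{eq:R}, the bubble $e-Rw$ is bounded by a constant times $h^2\|e\|_\infty$. Therefore $e=O(h^{\ell+1})$ and $e-Rw=O(h^{\ell+3})$.

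We insert $Y=w-e$ in \eqref{eq:Ld} and use \eqref{eq:first} with $\eta=e$. The second order Taylor remainder of $h^2V$ is $O(h^{2\ell+4})$, so
\[
hL_d=\cQ\big[\tfrac12|w'|^2-h^2V(w)\big]-\cE[\ip{w'}{e}']+\tfrac12\cQ[|e'|^2]+O(h^{2\ell+4}).
\]
By \eqref{eq:R}, replacing $e$ with $Rw$ changes the right-hand side only by $\frac12\cQ[|(e-Rw)'|^2]=O(h^{2\ell+6})$. By conservation of energy, $\frac12|w'|^2-h^2V(w)$ differs from $|w'|^2$ by a constant, which $\cE$ annihilates. Hence
\begin{equation}\label{eq:K}
h\Delta=\cE\big[|w'|^2-\ip{w'}{Rw}'\big]+\tfrac12\cQ[|(Rw)'|^2]+O(h^{2\ell+4}).
\end{equation}
The potential no longer appears explicitly. With $w_k=\tau^k/k!$ and $e_k=Rw_k$, expansion of $w$ gives
\begin{gather*}
\Delta=\sum_{\substack{j,k\ge1\\ j+k\le2\ell+3}}K_{jk}\,h^{j+k-1}\ip{q^{(j)}(0)}{q^{(k)}(0)}+O(h^{2\ell+3}),\\
K_{jk}=\cE[w_j'w_k']-\cE[(w_j'e_k)']+\tfrac12\cQ[e_j'e_k'] .
\end{gather*}

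We claim that $K_{jk}=0$ for $j+k<r+2$. The first term vanishes unless $j+k\ge\nu+2$, and the third unless $j,k\ge\ell+1$. The second vanishes unless $k\ge\ell+1$ and $j-2+\max\{k,m\}\ge\nu$. The last inequality means that $j+k\ge\nu+2$ or $j\ge\nu-m+2\ge\ell+1$. So $K_{jk}\neq0$ requires $j+k\ge\min\{\nu,2\ell\}+2$, as claimed. By \eqref{eq:r}, the only even value of $j+k$ that remains is $2\ell+2$.

For $j<k$ we apply repeatedly the identity
\[
\ip{q^{(j)}}{q^{(k)}}=D\ip{q^{(j)}}{q^{(k-1)}}-\ip{q^{(j+1)}}{q^{(k-1)}}.
\]
If $j+k$ is odd, we end with $\ip{q^{(i)}}{q^{(i+1)}}=\frac12D|q^{(i)}|^2$, so the product is a total derivative. If $j+k=2\ell+2$, it is a total derivative plus $\pm|q^{(\ell+1)}|^2$. Thus
\[
\Delta=hD\Gamma+\kappa h^{2\ell+1}|q^{(\ell+1)}|^2+O(h^{2\ell+3})\qquad\text{at }z(0),
\]
with $\Gamma$ of the form \eqref{eq:G}. The increment of $\Gamma-h^2D^2\Gamma/24$ from $z(-\frac h2)$ to $z(\frac h2)$ is $hD\Gamma+O(h^{r+5})$. We define $G_h$ by discarding the terms $O(h^{2\ell+2})$ of this function, which changes the increment by $O(h^{2\ell+3})$.
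\end{proof}

\subsection{From the action to the flow}
The next statement refines the variational error analysis of \cite{MW01,PC09} by keeping the leading term of the error.

\begin{proposition}\label{prop:flow}
Let $1\le r\le\rho\le2r$ and $G_h=O(h^r)$. Assume that
\[
\Delta(q(0),q(h))=G_h(z(h))-G_h(z(0))+O(h^{\rho+1})
\]
along the motions. Then \eqref{eq:eff} holds for the time-one flow $\chi_h=\exp X_{G_h}$.
\end{proposition}

\begin{proof}
The assumption implies $\Delta=O(h^{r+1})$ as a function of $(z(0),h)$, and hence as a function of $(q_0,v,h)$. For $\sigma\in[0,1]$, the discrete Lagrangian $L^\sigma=L_d^E+\sigma\Delta=h\Lambda^\sigma$ has the form \eqref{eq:Lambda}. It generates a smooth family $\Psi_h^\sigma$ with $\Psi^0_h=\varphi_h$ and $\Psi_h^1=\Psi_h$.

Let $\Delta^\sigma(z_1)$ be the value of $\Delta$ on the step of $\Psi^\sigma_h$ that ends at $z_1$. The data $(q_0,v)$ of this step solve $q_1=q_0+hv$ and $p_1=\partial_v\Lambda^\sigma$, so they vary by $O(h^r)$ with $\sigma$. Consequently
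\begin{equation}\label{eq:Dsigma}
\Delta^\sigma=\Delta^0+O(h^{2r+1})=G_h-G_h\circ\varphi_{-h}+O(h^{\rho+1}).
\end{equation}
On the space of pairs $(z_0,\sigma)$ we have $\dif L^\sigma=p_1\cdot\dif q_1-p_0\cdot\dif q_0+\Delta\,\dif\sigma$. We take the exterior derivative, contract with $\partial_\sigma$ and restrict to constant $\sigma$. This gives $\partial_\sigma p_1\cdot\dif q_1-\partial_\sigma q_1\cdot\dif p_1=\dif\Delta^\sigma$, that is,
\[
\partial_\sigma\Psi_h^\sigma=-X_{\Delta^\sigma}\circ\Psi_h^\sigma .
\]
In particular $\Psi^\sigma_h=\varphi_h+O(h^{r+1})$. Integrating in $\sigma$, and using \eqref{eq:Dsigma} and the symplecticity of $\varphi_h$, we get
\[
\Psi_h=\varphi_h-X_{G_h}\circ\varphi_h+\varphi_h'X_{G_h}+O(h^{\rho+1}).
\]
On the other hand, consider $\exp(-\sigma X_{G_h})\circ\varphi_t\circ\exp(\sigma X_{G_h})$. Its second derivative in $\sigma$ is $O(h^{2r})$ and vanishes at $t=0$, so it is $O(h^{2r+1})$ at $t=h$. Taylor's formula in $\sigma$ shows that $\chi_h^{-1}\circ\varphi_h\circ\chi_h$ has the same expansion as $\Psi_h$.
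\end{proof}

\subsection{The harmonic oscillator}
For $L=\frac12\dot q^2-\frac12q^2$ we have $2L_d=A_0q_0^2+2Bq_0q_1+A_1q_1^2$ with $B=-1/h+O(1)$, and $\tr\Psi_h=-(A_0+A_1)/B$. We define
\[
W(h)=(A_0+A_1+2B\cos h)/h,
\]
so that
\begin{equation}\label{eq:trace}
\tr\Psi_h-2\cos h=h^2W(h)\,(1+O(h)).
\end{equation}
The relative error in the frequency is thus $-W/2$ to leading order, and the order of vanishing of $W$ is the \emph{phase order} of the method. For blends of the Gauss and Lobatto rules, the following result is contained in \cite{AW10}.

\begin{proposition}\label{prop:osc}
For an admissible rule, $W$ vanishes at $h=0$ exactly to order $2\ell+2$ if the rule is tuned, and exactly to order $2\ell$ otherwise.
\end{proposition}

\begin{proof}
Let $w=e^{ih\tau}$. Separating real and imaginary parts shows that, for small $h$,
\begin{equation}\label{eq:Wmin}
W=\min_Y\ \cQ\big[|Y'/h|^2-|Y|^2\big],
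\end{equation}
where $Y$ runs over the complex polynomials in $\cP^m$ that agree with $w$ at $\pm\frac12$. We expand
\[
w=\sum_k i^ka_k\pi_k,\qquad Y'=ih\sum_k i^kx_k\pi_k,\qquad Y=\sum_k i^ky_k\pi_k .
\]
The $a_k$ are real and $x_k=0$ for $k\ge m$. Write $(\Xi x)_k=\xi_kx_{k-1}+\xi_{k+1}x_{k+1}$. By \eqref{eq:leg}, we have $a_k=h(\Xi a)_k$ and $y_k=h(\Xi x)_k$ for $k\ge1$. Since $a_k=O(h^k)$ and $a_0=1+O(h^2)$, it follows that
\[
a_k=\xi_1\cdots\xi_k\,h^k\,(1+O(h^2)),\qquad \omega_k:=h\xi_ka_{k-1}/a_k=1-h^2\xi_{k+1}^2+O(h^4).
\]
Put $d=x-a$. The boundary conditions amount to $d_0=0$ and $y=a+h\Xi d$, the index $0$ included. The free variables are $d_1,\dots,d_{m-1}$, while $d_k=-a_k$ for $k\ge m$. The exact integral of the expression in \eqref{eq:Wmin} vanishes at $w$ and is stationary there. Hence, with the norm of square summable sequences,
\begin{equation}\label{eq:Wd}
W=\min\Big\{\|d\|^2-h^2\|\Xi d\|^2+\cE\big[|Y'/h|^2-|Y|^2\big]\Big\}.
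\end{equation}

In the first two cases below we set $\delta=d/a_\ell$ and denote by $F$ the expression in braces divided by $a_\ell^2$. It is a quadratic polynomial in the free variables. We shall find $F=F_0+hF_1+h^2F_2+O(h^3)$ with
\[
F_0=F_0(\delta^*)+\sum_k\lambda_k|\delta_k-\delta_k^*|^2,\quad\lambda_k>0,\qquad F_1=2\re\sum_k\bar f_k(\delta_k-\delta_k^*),
\]
where the sums run over the free indices. Completing the squares then gives
\begin{equation}\label{eq:pert}
W/a_\ell^2=F_0(\delta^*)+h^2\Theta+O(h^3),\qquad \Theta=F_2(\delta^*)-\sum_k|f_k|^2/\lambda_k .
\end{equation}
It suffices to show that $F_0(\delta^*)=0$ precisely for tuned rules, and that $\Theta<0$ for these.

\smallskip
\emph{Case 1: $\nu\ge2m-1$, so that $\ell=m$.} The quadrature error in \eqref{eq:Wd} is
\[
2\alpha\im(y_m\bar y_{m-1})-\beta|y_m|^2 .
\]
For $m=1$ the numbers $y_0,y_1$ are real, which agrees with our convention $\alpha=0$. We have
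\[
y_m/a_m=\omega_m+h\xi_m\delta_{m-1},\qquad h\xi_my_{m-1}/a_m=\omega_m-h^2\xi_m^2+h^2\xi_m\xi_{m-1}\delta_{m-2},
\]
and therefore
\begin{align*}
F={}&\|\delta\|^2-h^2\|\Xi\delta\|^2-\beta|\omega_m+h\xi_m\delta_{m-1}|^2\\
&+2\alpha\im\big[(\omega_m-h^2\xi_m^2)\delta_{m-1}+h\omega_m\xi_{m-1}\bar\delta_{m-2}+h^2\xi_m\xi_{m-1}\delta_{m-1}\bar\delta_{m-2}\big].
\end{align*}
Here $\delta_m=-1$, $\delta_{m+1}=-h\xi_{m+1}+O(h^3)$, and the remaining tail has norm $O(h^2)$. Thus
\[
F_0=1-\beta+\sum_{k<m}|\delta_k|^2+2\alpha\im\delta_{m-1},\qquad F_1=-2\beta\xi_m\re\delta_{m-1}-2\alpha\xi_{m-1}\im\delta_{m-2}.
\]
The minimizer has $\delta^*_{m-1}=-i\alpha$, and its other free components vanish. Hence $F_0(\delta^*)=1-\alpha^2-\beta$, which is zero exactly under (T1). Moreover
\begin{align*}
F_2(\delta^*)={}&\xi_{m+1}^2-\big[\xi_m^2+\xi_{m+1}^2+\alpha^2(\xi_{m-1}^2+\xi_m^2)\big]\\
&+\beta(2\xi_{m+1}^2-\alpha^2\xi_m^2)+2\alpha^2(\xi_{m+1}^2+\xi_m^2).
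\end{align*}
Under (T1) this equals $2\xi_{m+1}^2-(1-\alpha^4)\xi_m^2-\alpha^2\xi_{m-1}^2$. To obtain $\Theta$ we subtract $\beta^2\xi_m^2$ if $m\ge2$, and also $\alpha^2\xi_{m-1}^2$ if $m\ge3$. With $\xi_1^2=\frac1{12}$, $\xi_2^2=\frac1{60}$ and $\xi_3^2=\frac1{140}$, the result is
\begin{equation}\label{eq:Theta}
\Theta=\begin{cases}
-1/20,&m=1,\\
-2/105-\alpha^2/20,&m=2,\\
-2(\xi_m^2-\xi_{m+1}^2)-2\alpha^2(\xi_{m-1}^2-\xi_m^2),&m\ge3.
\end{cases}
\end{equation}
This is negative because $\xi_1>\xi_2>\cdots$.

\smallskip
\emph{Case 2: $\nu=2m-2$, so that $m\ge2$ and $\ell=m-1$.} Now $\gamma\ne0$ and $1+\gamma=\cQ[\pi_\ell^2]>0$. With $\mu=\ell/m$, comparison of leading coefficients gives $\cE[\pi_{\ell-1}\pi_m]=\gamma\mu\xi_\ell/\xi_m$. The quadrature error in \eqref{eq:Wd} is
\[
\gamma|x_\ell|^2-\gamma|y_\ell|^2+2\gamma\mu\frac{\xi_\ell}{\xi_m}\re(\bar y_my_{\ell-1})+2\alpha\im(y_m\bar y_\ell)-\beta|y_m|^2 .
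\]
Writing $\theta=x_\ell/a_\ell=1+\delta_\ell$, so that $y_m/a_\ell=h\xi_m\theta$, we find
\begin{align*}
F={}&\|\delta\|^2-h^2\|\Xi\delta\|^2+\gamma|\theta|^2-\gamma|\omega_\ell+h\xi_\ell\delta_{\ell-1}|^2+2\gamma\mu\re\big[\bar\theta\big(\omega_\ell+h^2\xi_\ell(\Xi\delta)_{\ell-1}\big)\big]\\
&+2\alpha h\xi_m\im\big[\theta(\omega_\ell+h\xi_\ell\bar\delta_{\ell-1})\big]-\beta h^2\xi_m^2|\theta|^2,
\end{align*}
where $\delta_m=-h\xi_m+O(h^3)$. Thus
\[
F_0=\sum_{k<\ell}|\delta_k|^2+|\theta-1|^2+\gamma|\theta|^2-\gamma+2\gamma\mu\re\theta,\qquad F_1=-2\gamma\xi_\ell\re\delta_{\ell-1}+2\alpha\xi_m\im\theta .
\]
At the minimizer, $\delta_k=0$ for $k<\ell$ and
\[
\theta=\frac{1-\gamma\mu}{1+\gamma},\qquad F_0(\delta^*)=\frac{\gamma\,(2\mu-\gamma(1+\mu^2))}{1+\gamma}.
\]
The last expression vanishes exactly when $\gamma=2\mu/(1+\mu^2)$, which is (T2). In that case $\theta=1/(2m-1)$ and $\gamma(1-\mu\theta)=1-\theta$, so $\gamma\ge1-\theta>0$. We obtain
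\begin{align*}
F_2(\delta^*)&=\xi_m^2\big[1-(1-\theta)^2+2\gamma(1-\mu\theta)-\beta\theta^2\big]-\xi_\ell^2\big[(1-\theta)^2+2\gamma\mu\theta(1-\theta)\big]\\
&\le\xi_m^2\big[2-(1+\beta)\theta^2\big]-\xi_\ell^2(1-\theta)^2\le2\xi_m^2-\xi_\ell^2(1-\theta)^2,
\end{align*}
since $1+\beta=\cQ[\pi_m^2]\ge0$. For $m=2$ this gives $\Theta\le\frac1{30}-\frac1{27}<0$. For $m\ge3$ the variable $\delta_{\ell-1}$ is free and contributes $-\gamma^2\xi_\ell^2$ to $\Theta$. Hence
\[
\Theta\le2\xi_m^2-2\xi_\ell^2(1-\theta)^2=\frac{\theta^2}2\Big(\frac1{1+2\theta}-\frac{(1-\theta)^2}{1-2\theta}\Big)<0 .
\]

\smallskip
\emph{Case 3: $m\le\nu\le2m-3$.} Here $m\ge3$, $\ell=\nu-m+1<m$ and $2\ell<\nu$. Let $Y_0$ be the polynomial with $d_1=\dots=d_{m-1}=0$. It is the image of $w$ under a fixed linear projection onto $\cP^m$, so $Y_0=w+O(h^{m+1})$. The coefficients of $\tau^j$ in $Y_0$ and in $Y_0'/h$ are therefore $O(h^j)$, and the expression in \eqref{eq:Wd} is $O(h^\nu)$ at $Y_0$.

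Put $Y=Y_0+h\eta$ in \eqref{eq:Wmin}, with a complex bubble $\eta$. The quadratic part in $\eta$ is $\cQ[|\eta'|^2]+O(h^2)$, which is positive definite. The linear part is
\[
\frac2h\re\cE[(w'\bar\eta)']+O(h^m)=\frac{2h^\ell}{\ell!}\re\big(i^{\ell+1}\cE[(\tau^\ell\bar\eta)']\big)+O(h^{\ell+1}).
\]
Its leading term is a nonzero functional, because $(\tau^\ell\bar\eta)'$ has degree exactly $\nu$ when $\eta$ has degree $m$. Hence $W=-ch^{2\ell}+O(h^{2\ell+1})$ with $c>0$. No rule of this case is tuned.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Assume first that $\nu\ge2$. We add the identities \eqref{eq:action} for the motions $\cos t$ and $\sin t$ of the oscillator. The discrete Lagrangians add up to $hW/2$ and the exact ones to zero. The two values of $q^{(j)}q^{(k)}$ add up to a constant, so the terms with $G_h$ cancel. Therefore
\[
W=2\kappa h^{2\ell}+O(h^{2\ell+2}).
\]
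By Proposition~\ref{prop:osc}, $\kappa=0$ if the rule is tuned. Since $\kappa$ does not depend on $L$, Proposition~\ref{prop:action} and \eqref{eq:r} show that Proposition~\ref{prop:flow} applies to every Lagrangian \eqref{eq:L}, with the value of $\rho$ stated in the theorem.

If $\nu=1$, then $m=1$. Let $\varepsilon=\cQ[\tau]$ and $\tilde\cQ[f]=\cQ[f]-\varepsilon\,(f(\frac12)-f(-\frac12))$. This rule has order at least two, and its discrete Lagrangian is $L_d+\varepsilon h\,(V(q_1)-V(q_0))$. It therefore has the same function $W$, and its integrator is conjugate to $\Psi_h$ by the symplectic map $(q,p)\mapsto(q,p+\varepsilon h\nabla V(q))$. It may have a negative weight. But in Section~\ref{sec:setting} and Proposition~\ref{prop:action} positivity only served to solve for bubbles, and there are none for $m=1$. The previous paragraph thus applies to $\tilde\cQ$.

Conversely, suppose that \eqref{eq:eff} holds on the oscillator with some order $\rho'\ge1$ and some processor. The conjugated map fixes $\chi_h(0)$, and its derivative there is similar to the matrix $\Psi_h$. This derivative has the form $\varphi_h(I+h^{\rho'+1}Z)$ with $Z$ bounded. Its determinant is one, so $\tr Z=O(h)$. Since $\varphi_h=I+O(h)$, we get $\tr\Psi_h=2\cos h+O(h^{\rho'+2})$. By \eqref{eq:trace}, $W=O(h^{\rho'})$, and Proposition~\ref{prop:osc} gives $\rho'\le\rho$. \qed

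\begin{remark}
For $\nu\le2m-3$ the theorem gives $\rho<\nu$. The value $\min\{2m,\nu\}$ stated for the classical order in \cite[Theorem~4]{OV21} must therefore be read with a sufficiently accurate rule. We have not used that result.
\end{remark}

\begin{remark}\label{rem:magnetic}
The order $2m+2$ does not extend to all regular Lagrangians. A constant magnetic field already prevents it. Take $L=\frac12|\dot q|^2-\frac12\im(\bar q\dot q)$ on $\mathbb C$, whose motions include $1$ and $e^{it}$, and let $\nu\ge2m-1$. The rule integrates $L$ exactly along $\cP^m$, and $2L_d=A_0|q_0|^2+2\re(B\bar q_0q_1)+A_1|q_1|^2$ with $B=-1/h+O(1)$. The eigenvalues $\zeta_+=1+ih+O(h^2)$ and $\zeta_-=1+O(h^2)$ of the complex linear map $\Psi_h$ are the zeros of $f(\zeta)=A_0+A_1+B\zeta+\bar B/\zeta$.

The action of $e^{it}$ vanishes. Hence $hf(e^{ih})$ is the minimum of $\int(|\eta'|^2-h\im(\bar\eta\eta'))$ over $\eta=e^{ih\tau}-Y$, with $Y$ as in \eqref{eq:Wmin}. By Poincar\'e's inequality this minimum is $h^2a_m^2(1+O(h))$. So $\zeta_+-e^{ih}$ is exactly of order $h^{2m+1}$. Eigenvalues are invariant under conjugation, and $i$ is a simple eigenvalue of the vector field. No processor can therefore give more than the order $2m$ on this system.
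\end{remark}

\section{Optimal nodes for spRK and sG}\label{sec:nodes}

We return to the two families of \cite{COT15}, in which the weights are determined by the nodes. We use the classical fact that $f_m=\pi_{m-1}/\pi_m$ is a sum of $m$ simple fractions with positive residues and with poles in $(-\frac12,\frac12)$. It therefore decreases on every interval free of poles. Also $f_m(\pm\frac12)=\pm\sqrt{(2m-1)/(2m+1)}$. The Lagrange polynomials of the nodes $\tau_i$ are denoted by $l_i$.

\begin{corollary}[The spRK case]\label{cor:sprk}
Let $s\ge2$. On the Lagrangians \eqref{eq:L}, an $s$-stage spRK method with positive weights has effective order at most $2s+2$. Equality holds if and only if the $\tau_i$ are the zeros of $\pi_s-\pi_{s-1}$ or the zeros of $\pi_s+\pi_{s-1}$. Each of these sets consists of $s$ distinct points of $(-\frac12,\frac12)$ and has positive weights.
\end{corollary}

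\begin{proof}
Here $m=s$. We have $\nu\ge2s-1$ if and only if the node polynomial is orthogonal to $\cP^{s-2}$, that is, proportional to $\pi_s-a\pi_{s-1}$ for some $a\in\R$. Then $\pi_s=a\pi_{s-1}$ at the nodes and $\cQ[\pi_{s-1}^2]=1$. Hence $\alpha=a$ and $\beta=a^2-1$, and (T1) becomes $a^2=1$.

The function $f_s$ takes the value $1$ once between any two consecutive poles. It does so once more between the last pole and $\frac12$, since $f_s(\frac12)<1$. The case $a=-1$ follows by reflection. Finally, $b_i=\cQ[l_i^2]=\int l_i^2>0$.
\end{proof}

For $s=1$, condition (T1) reads $\beta=1$ and gives $c_1=\frac12\pm\frac1{\sqrt6}$. The stage values then satisfy the Cowell--Numerov formula. Corollary~\ref{cor:sprk} thus provides a counterpart of that method for every number of stages.

\begin{corollary}[The sG case]\label{cor:sg}
Let $s\ge2$. On the Lagrangians \eqref{eq:L}, an $s$-stage sG method with positive weights has effective order at most $2s$. For symmetric nodes, equality holds if and only if the points $2c_i-1$ are the zeros of $sP_s-(s-1)P_{s-2}$. These are $s$ distinct points of $(-1,1)$ with positive weights.
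\end{corollary}

\begin{proof}
Here $m=s-1$. A symmetric rule has even order and $\alpha=0$, so (T1) means $\nu\ge2m$ and $\beta=1$. By symmetry, $\nu\ge2m$ holds if and only if the node polynomial is proportional to $\pi_{m+1}-a\pi_{m-1}$ for some $a$. Multiplying by $\pi_{m-1}$, applying $\cQ$ and comparing leading coefficients, we get
\[
a=\cE[\pi_{m+1}\pi_{m-1}]=\beta\,\frac{m\xi_m}{(m+1)\xi_{m+1}} .
\]
So $\beta=1$ if and only if the node polynomial is proportional to
\[
(m+1)\xi_{m+1}\pi_{m+1}-m\xi_m\pi_{m-1}=\tau\pi_m-2m\xi_m\pi_{m-1},
\]
which is a multiple of $sP_s(2\tau)-(s-1)P_{s-2}(2\tau)$. Since $2m\xi_mf_m(\frac12)=m/(2m+1)<\frac12$, the equation $\tau=2m\xi_mf_m(\tau)$ has a solution in each of the $m+1$ pieces into which the poles cut $(-\frac12,\frac12)$. Finally, $\cE[l_i^2]$ is a positive multiple of $\beta$, so $b_i=\int l_i^2+\cE[l_i^2]>0$.
\end{proof}

The rule of Corollary~\ref{cor:sg} is the one found in \cite{AW10} for linear waves. Table~\ref{tab} compares the optimal nodes with the classical ones. For spRK, the Gauss and Radau nodes have $a=0$ and $a^2=(2s+1)/(2s-1)$ in the proof of Corollary~\ref{cor:sprk}. For sG they have $\alpha=\beta=0$. The Lobatto rule has $\cE[\pi_{s-1}^2]=s/(s-1)>1$, so it is tuned for neither method.

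\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
nodes&spRK&sG\\ \hline
Gauss--Legendre&$2s$&$2s-2$\\
Gauss--Lobatto&$2s-2$&$2s-2$\\
Radau&$2s$&$2s-2$\\
Corollaries~\ref{cor:sprk} and~\ref{cor:sg}, respectively&$2s+2$&$2s$\\ \hline
\end{tabular}
\medskip
\caption{Effective order with $s\ge2$ stages on the Lagrangians \eqref{eq:L}.}\label{tab}
\end{table}

\begin{example}\label{ex:two}
The two-stage spRK method with
\[
c_{1,2}=\frac12+\frac{1\mp\sqrt6}{2\sqrt{15}},\qquad b_{1,2}=\frac12\pm\frac1{2\sqrt6}
\]
has effective order six, although its quadrature rule has order three. We compute the processor. With $\varepsilon=1/(12\sqrt{15})$ we have $\cE[\tau^3]=\varepsilon$, $\cE[\tau^4]=0$ and $\cE[\tau^5]=7\varepsilon/30$. Equation \eqref{eq:R} gives
\[
e_3=(\tau^2-\tfrac14)(\tfrac16\tau+3\varepsilon),\qquad e_4=(\tau^2-\tfrac14)(\tfrac1{24}\tau^2-\tfrac1{480}),
\]
and for $k=5,6$ we only need that $e_k-w_k\in\cP^2$. Writing $[jk]=\ip{q^{(j)}}{q^{(k)}}$, we obtain from \eqref{eq:K}
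\[
\Delta=\frac{\varepsilon h^4}6\big([14]+2[23]\big)+\frac{\varepsilon h^6}{3600}\big(7[16]+28[25]+85[34]\big)+O(h^7).
\]
The processor is therefore the time-one flow of the Hamiltonian
\[
G_h=\frac{\varepsilon h^3}{12}\big(2[13]+[22]\big)-\frac{\varepsilon h^5}{200}\big([15]+3[24]+[33]\big).
\]
By \eqref{eq:Theta}, the relative frequency error on the oscillator is $29h^6/604800$ to leading order. For the two-stage Gauss method it is $-h^4/720$.
\end{example}

\section{Application to optimal control}\label{sec:ocp}

In a direct method the costate is not known in advance, so the processor cannot simply be applied to the initial data. We show how to recover the effective order nevertheless.

\begin{problem}\label{prob:ocp}
Given a constant symmetric matrix $S$ and smooth functions $C$, $g$ and $\Phi$, minimize
\[
J=\int_0^T\big(\tfrac12\dot q^TS\dot q+C(q,u)\big)\,\dif t+\Phi(q(T),p(T))
\]
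over unconstrained controls $u$, subject to $M\dot q=p$, $\dot p=g(q,u)$ and $(q,p)(0)=(q^0,p^0)$.
\end{problem}

This class contains the test problem of \cite[Section~4]{COT15}. Let $h=T/N$ and $t_k=kh$. On the $k$th step, the unknowns of the discrete problem are a polynomial $Y\in\cP^m$ joining $q_k$ to $q_{k+1}$, one control $U_i$ for each node, and $p_{k+1}$. They are subject to
\begin{equation}\label{eq:forced}
\cQ\big[h^{-1}\ip{Y'}{\eta'}+h\,g(Y,U)\cdot\eta\big]=p_{k+1}\cdot\eta(\tfrac12)-p_k\cdot\eta(-\tfrac12)\qquad\text{for all }\eta\in\cP^m,
\end{equation}
with $(q_0,p_0)=(q^0,p^0)$. The discrete cost $J_d$ is $\Phi(q_N,p_N)$ plus the sum over all steps of $\cQ[Y'^TSY'/(2h)+hC(Y,U)]$. For $m=s$ and $m=s-1$, with the interpolatory weights, these are the spRK and sG problems of \cite[Section~3.3]{COT15}.

Let $(q^*,p^*,u^*)$ be a normal extremal with cost $J^*$, and let $\lambda^*$ and $\psi^*$ be the costates of $q$ and $p$. We assume the following.
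\begin{itemize}
\item[(H1)] Near the curve $(q^*,\psi^*)$, the equation $\nabla_uC+\psi\cdot\nabla_ug=0$ has a smooth solution $u=\upsilon(q,\psi)$ with $u^*=\upsilon(q^*,\psi^*)$.
\end{itemize}
The state and adjoint equations are then the equations of motion of
\[
\hat L=\tfrac12\dot q^TS\dot q+\dot\psi^TM\dot q+C(q,\upsilon)+\psi\cdot g(q,\upsilon),
\]
with positions $(q,\psi)$ and momenta $(-\lambda,p)$; see \cite{LMOSS24} for Lagrangians of this kind. The mass matrix $\left(\begin{smallmatrix}S&M\\M&0\end{smallmatrix}\right)$ is constant and invertible. After a cutoff away from the extremal, $\hat L$ is thus of the form \eqref{eq:L}. From now on $z=(q,\psi,-\lambda,p)$, and $\varphi_t$, $\Psi_h$, $G_h$ and $\chi_h=\exp X_{G_h}$ refer to $\hat L$. The boundary conditions are $\cB(z(0),z(T))=0$, where
\[
\cB(z,\bar z)=\big(q-q^0,\ p-p^0,\ \bar\lambda-\nabla_q\Phi(\bar q,\bar p),\ \bar\psi-\nabla_p\Phi(\bar q,\bar p)\big).
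\]
Our second assumption is that the extremal is nondegenerate.
\begin{itemize}
\item[(H2)] The shooting map $z\mapsto\cB(z,\varphi_T(z))$ has an invertible derivative at $z^*(0)$.
\end{itemize}

Dualization commutes with this discretization, as shown for spRK in \cite{OJM11} and for sG in \cite{COT15}. In the present setting the argument is short. The multiplier of \eqref{eq:forced} is a polynomial $\eta$ on each step. Stationarity with respect to $p_1,\dots,p_N$ says that these polynomials join continuously and end at $\nabla_p\Phi$; we call their mesh values $\psi_k$. Stationarity with respect to the controls is satisfied by $U_i=\upsilon(Y(\tau_i),\eta(\tau_i))$. The Lagrange function is then
\begin{equation}\label{eq:lagr}
\big(\text{discrete action of $\hat L$ along }(Y,\eta)\big)-p_N\cdot\psi_N+p^0\cdot\psi_0+\Phi(q_N,p_N).
\end{equation}
Stationarity with respect to $Y$, together with \eqref{eq:forced}, gives the Galerkin equations of $\hat L$ and $\lambda_N=\nabla_q\Phi$. Hence every orbit $(z_k)$ of $\Psi_h$ near $z^*$ with $\cB(z_0,z_N)=0$ defines a Karush--Kuhn--Tucker (KKT) point of the discrete problem, and \eqref{eq:lagr} is its cost $J_d$.

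\begin{theorem}\label{thm:ocp}
Consider Problem~\ref{prob:ocp} under \textup{(H1)} and \textup{(H2)}. Let the rule be admissible with $\nu\ge2$, and let $\rho$ be the effective order given by Theorem~\ref{thm:main}. For small $h$, the discrete problem has a KKT point with $z_k=z^*(t_k)+O(h^r)$ and the following properties.
\begin{enumerate}
\item Its cost satisfies $J_d-G_h(z_N)+G_h(z_0)=J^*+O(h^\rho)$.
\item Let $(\delta_1,\dots,\delta_4)=-\cB(\chi_h(z_0),\chi_h(z_N))$. The discrete problem with initial data $(q^0+\delta_1,p^0+\delta_2)$ and final cost $\Phi+\delta_3\cdot q+\delta_4\cdot p$ has a KKT point $(\tilde z_k)$ with
\[
\chi_h(\tilde z_k)=z^*(t_k)+O(h^\rho),\qquad k=0,\dots,N,
\]
uniformly in $k$. Evaluating $\upsilon$ at these points gives $u^*(t_k)+O(h^\rho)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the family $\Psi^\sigma_h$ from the proof of Proposition~\ref{prop:flow}. Since $\Psi^\sigma_h=\varphi_h+O(h^{r+1})$ with derivatives, Gronwall's inequality shows that $(\Psi_h^\sigma)^k-\varphi_{t_k}$ is of size $h^r$ in $C^1$ near $z^*(0)$, uniformly in $\sigma$ and $k\le N$. Let $\delta=O(h^r)$. By (H2) and the inverse function theorem, there is an orbit of $\Psi^\sigma_h$ with $\cB(z_0,z_N)=\delta$ that stays within $O(h^r)$ of $z^*$ and depends smoothly on $\sigma$. We denote it by $(z_k^\sigma)$ when $\delta=0$, and take $z_k=z_k^1$.

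Let $J^\sigma$ be the expression \eqref{eq:lagr} along $(z^\sigma_k)$, with the discrete action formed with $L^\sigma$. Then $J^1=J_d$, and integration by parts gives $J^0=J^*$. When we differentiate in $\sigma$, the variation of the orbit contributes to the action only the boundary term $[-\lambda\cdot\partial_\sigma q+p\cdot\partial_\sigma\psi]_0^N$. Because $\cB=0$, this cancels the derivative of the other terms of \eqref{eq:lagr}. Using \eqref{eq:Dsigma}, $\Delta^\sigma=O(h^{r+1})$ and $\rho\le2r$, we get
\[
\partial_\sigma J^\sigma=\sum_{k=1}^N\Delta^\sigma(z_k^\sigma)=\sum_{k=1}^N\Delta^\sigma(z^*(t_k))+O(h^{2r})=G_h(z^*(T))-G_h(z^*(0))+O(h^\rho).
\]
Replacing $z^*(0)$ and $z^*(T)$ by $z_0$ and $z_N$ costs $O(h^{2r})$. Integration over $\sigma$ proves (1).

In (2) we have $\delta=O(h^r)$, and the boundary conditions of the modified problem are $\cB=\delta$. Let $(\tilde z_k)$ be the corresponding orbit of $\Psi_h$. The function $E_h(z,\bar z)=\cB(\chi_h(z),\chi_h(\bar z))-\cB(z,\bar z)$ is $O(h^r)$ with derivatives, and $\delta=-E_h(z_0,z_N)$. Hence
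\[
\cB(\chi_h(\tilde z_0),\chi_h(\tilde z_N))=E_h(\tilde z_0,\tilde z_N)-E_h(z_0,z_N)=O(h^{2r}).
\]
By \eqref{eq:eff}, $\chi_h(\tilde z_k)=\varphi_{t_k}(\chi_h(\tilde z_0))+O(h^\rho)$. The shooting map is therefore $O(h^\rho)$ at $\chi_h(\tilde z_0)$. Now (H2) gives $\chi_h(\tilde z_0)=z^*(0)+O(h^\rho)$, and the claim follows.
\end{proof}

With the method of Example~\ref{ex:two}, two stages and two controls per step thus give the cost to sixth order from a single solve.

\begin{remark}
Take $S=0$, $C=0$ and no control. Then $G_h$ is linear in $(\psi,\lambda)$, so $\chi_h$ projects to a change of the variables $(q,p)$. Likewise $\Psi_h$ projects to the forced integrator \eqref{eq:forced}. For admissible rules with $\nu\ge2$, the order $\rho$ of Theorem~\ref{thm:main} is therefore reached on every smooth equation $M\ddot q=g(q)$, whether or not $g$ is a gradient.
\end{remark}

\section{Conclusions}\label{sec:concl}

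We have determined the effective order of all Galerkin variational integrators with admissible quadrature on mechanical systems with constant mass matrix. Up to the relevant order, the error in the action is a quadratic form with constant coefficients in the derivatives of the motion. For this reason the harmonic oscillator decides the question for all potentials. The classical nodes are not optimal in this sense: spRK reaches $2s+2$ and sG reaches $2s$, and no nodes with positive weights do better. For Problem~\ref{prob:ocp}, the commutation of dualization and discretization carries the gain over to the direct method.

The statements on optimal control concern KKT points near a nondegenerate extremal, and they do not cover active control constraints. We have also not compared the computational cost with that of other schemes. The processor involves derivatives of the force, although it is needed only at the start and at output times. Finally, Remark~\ref{rem:magnetic} shows that some restriction on the Lagrangian is necessary. It remains open to characterize all Lagrangians on which the effective order $2m+2$ is reached.

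\end{document}
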